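# The Price of Non-Linearity for Generalized Linear Bandits under Parameter Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-linearity of a Generalized Linear Bandit (GLB) is usually summarized by the ratio $R_\mu$ between the largest and smallest slopes of its link. In stationary logistic bandits, this exponentially large constant is paid only during a burn-in. Faury et al. (2021) asked for its optimal role under parameter drift. We answer this question. Up to logarithmic factors, and in dimension $d$ at least polylogarithmic, the minimax regret of the logistic bandit with variation budget $B_T$ is
$$\min\Big\{T,\; d^{2/3}B_T^{1/3}T^{2/3}+R_\mu^{1/4}\,d\sqrt{B_TT}\Big\}.$$
With $\Gamma_T$ abrupt changes it is $\min\{T,R_\mu^{1/4}d\sqrt{\Gamma_TT}\}$. Non-linearity is therefore no longer a transient cost: one change on a fixed arm set already forces regret $R_\mu^{1/4}\sqrt T$. Both rates follow from upper and lower bounds that hold for every monotone Lipschitz link and involve one explicit quantity. The upper bound needs neither self-concordance nor any assumption on the geometry of the arms.

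## 1. Introduction

**Non-linearity in stationary GLBs.** GLBs (Filippi et al., 2010) model an expected reward by passing a linear score through a link $\mu$. Their first regret bounds were proportional to the slope ratio $R_\mu$, which for the logistic link is exponential in the norm of the parameter. Faury et al. (2020) and Abeille et al. (2021) later showed that logistic bandits admit regret $\tilde O(d\sqrt T+R_\mu d^2)$. Once the parameter has been roughly located, the flat parts of the link stop mattering.

**Non-linearity under drift.** A moving parameter is never located once and for all. Faury et al. (2021) gave the first valid analysis of GLBs under a variation budget. They obtained $\tilde O(R_\mu d^{2/3}B_T^{1/3}T^{2/3})$ for orthogonal arm sets and $\tilde O(R_\mu d^{9/10}B_T^{1/5}T^{4/5})$ in general, and concluded by asking for the optimal dependence on $R_\mu$. Later work lowered the exponent of $R_\mu$ in upper bounds. To our knowledge, no lower bound showed that non-stationarity makes any such dependence necessary.

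**Scope and contributions.** We show **(1)** that the stationary picture fails after a single change, since $R_\mu^{1/4}$ then multiplies $\sqrt T$ (Proposition 1). We determine **(2)** the minimax regret of non-stationary logistic bandits jointly in $d$, $T$, $R_\mu$ and the amount of change (Theorem 1). This follows from **(3)** upper and lower bounds for arbitrary links (Theorem 2). These also give the optimal exponent of $R_\mu$ for the worst link under drift, namely $2/3$, and for the probit link under abrupt changes, namely $1/7$ (Corollary 1). Our results are statistical: the algorithm is not computationally efficient.

## 2. Preliminaries

Before the game, the environment fixes $\theta_\star^1,\dots,\theta_\star^T$ in $\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le S\}$, where $T\ge16$. At round $t$ it offers a non-empty compact subset $\mathcal X_t$ of the unit ball, which may depend on past actions and rewards. The agent plays $x_t\in\mathcal X_t$ and observes a reward $r_{t+1}$ with conditional mean $\mu(\langle x_t,\theta_\star^t\rangle)$. We call $\langle x,\theta\rangle$ the *level* of arm $x$ under $\theta$. The regret is
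$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\mu(\langle x,\theta_\star^t\rangle)-\mu(\langle x_t,\theta_\star^t\rangle)\Big).$$

**Assumption 1 (Rewards and link).** Rewards lie in $[0,1]$. The link $\mu:[-S,S]\to(0,1)$ is known, non-decreasing and Lipschitz.

We write $k_\mu$ and $c_\mu$ for its largest and smallest slopes, and $R_\mu=k_\mu/c_\mu$. We extend $\mu$ by constants outside $[-S,S]$. For the logistic link $\mu(z)=(1+e^{-z})^{-1}$, we have $R_\mu=\cosh^2(S/2)\in[e^S/4,e^S]$.

**Assumption 2 (Non-stationarity).** The agent knows a budget of one of two kinds.

- *Drift:* $\sum_t\|\theta_\star^{t+1}-\theta_\star^t\|_2\le B_T$, where $B_T\ge4S$. We then set $n(\Delta)=B_T/\Delta$.
- *Abrupt changes:* the parameter changes at most $\Gamma_T$ times, where $\Gamma_T\ge2$. We then set $n(\Delta)=\Gamma_T$.

Thus $n(\Delta)$ counts the affordable moves of size $\Delta$. It is non-increasing and at least $1$ on $(0,4S]$. The minimax value of $\mathbb E R_T$ under these assumptions is denoted $\mathfrak R_T$.

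Let $\phi(m)=\arcsin\sqrt m$ and $F=\phi\circ\mu$. Increments of $F$ measure Hellinger-type distances between Bernoulli rewards. For $D\ge1$ and levels $a<c$, with $\Delta=c-a$, define
$$\rho_D(a,c)=\big(\mu(c)-\mu(a)\big)\min\Bigg\{T,\ \frac{\sqrt{D\,T\,n(\Delta)}}{F(a)-F(a-\Delta/\sqrt D)}\Bigg\},\tag{1}$$
where division by zero gives $+\infty$. The pair $(a,c)$ is *$s$-reachable* if $[a-\Delta/\sqrt D,c]\subset[-S,S]$ and $|a|+\Delta\le s$. Finally,
$$\Psi(D,s)=\sup\{\rho_D(a,c):(a,c)\text{ is }s\text{-reachable}\}.$$

The symbols $C$, $\lesssim$ and $\asymp$ involve universal constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(dT(1+k_\mu S))$. For the logistic and probit links they also hide powers of $\log R_\mu$, equivalently of $S$.

## 3. Related work: limitations and challenges

### 3.1 Non-stationary linear bandits and GLBs

For drifting linear bandits, Cheung et al. (2019) proved the lower bound $d^{2/3}B_T^{1/3}T^{2/3}$. With general changing arm sets, Hu et al. (2026) recently obtained $\tilde O(d\sqrt T+d^{5/6}B_T^{1/3}T^{2/3})$. The table lists the leading terms known for the logistic link.

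| Reference | Setting | Regret |
|---|---|---|
| Faury et al. (2021) | drift | $R_\mu d^{9/10}B_T^{1/5}T^{4/5}$ |
| Wei and Luo (2021) | drift, fixed arms | $R_\mu dB_T^{1/3}T^{2/3}$ |
| Wang et al. (2023); Lee and Oh (2026) | drift | $R_\mu^{1/2}d^{3/4}B_T^{1/4}T^{3/4}$ |
| **Theorem 1 (tight)** | drift | $d^{2/3}B_T^{1/3}T^{2/3}+R_\mu^{1/4}d\sqrt{B_TT}$ |
| Russac et al. (2021); Lee and Oh (2026) | abrupt | $R_\mu^{1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3}$ |
| Wang et al. (2023) | abrupt | $d^{2/3}\Gamma_T^{1/3}T^{2/3}$ |
| Wei and Luo (2021) | abrupt, fixed arms | $R_\mu d\sqrt{\Gamma_TT}$ |
| **Theorem 1 (tight)** | abrupt | $R_\mu^{1/4}d\sqrt{\Gamma_TT}$ |

Some of these methods have advantages that ours lacks. Wei and Luo (2021) do not need the budget, and Lee and Oh (2026) have constant cost per round.

### 3.2 Toward curvature-free bounds: limitations

The stationary theory suggests looking for the linear rate plus a burn-in for each change. The next result, proved in Appendix C.1, rules this out.

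**Proposition 1.** *Let $\mu$ be logistic, $S\ge6$, $d\ge3S^3$ and $K=\lceil e^{S/2}\rceil$. There is a fixed set of $K+1$ arms with the following property. For all integers $m\ge1$ and $T\ge mK$, every algorithm suffers*
$$\mathbb ER_T\ge\tfrac1{60}R_\mu^{1/4}\sqrt{mT}$$
*on some parameter sequence with at most $2m-1$ changes and variation at most $2mS$.*

A change can lift any one of many arms out of the flat tail of the link without affecting the current best arm. The agent must then repeat its burn-in periodically, even if nothing has changed. The construction combines the block argument of Garivier and Moulines (2011) with a packing in the spirit of Dong et al. (2019).

### 3.3 Optimal rates: challenges

Formula (1) has the following informal meaning. A move in an unknown direction lifts one arm from level $a$ to level $c$, but displaces typical arms by only $\Delta/\sqrt d$. Each sample then carries information $h^2$, where $h$ is the denominator in (1), so finding the direction takes $N=d/h^2$ samples. The same $1/\sqrt d$ scale governs the stationary burn-in costs of Rajaraman et al. (2024). Searching every $H$ rounds wastes $NT/H+n(\Delta)H$ rounds, which at best is about $\sqrt{TNn(\Delta)}$.

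Two obstacles separate this heuristic from a theorem. **(1)** A single estimator pays for small drifts even when the agent only needs to detect large ones. Multiplied by the cost of exploring a flat region, this error would destroy the rate. We need one tracker per scale, each insensitive to finer movements. **(2)** Detecting a change can be much cheaper than locating it. For a lower bound sharp in $d$, we need an environment where the two cost the same.

## 4. Algorithm and regret bounds

### 4.1 Algorithm

We replace each reward $r$ by a Bernoulli draw of mean $r$. We also replace $\mathcal X_t$ by a finite net, fine enough to cost at most $1/T$ per round. From now on, rewards are binary and arm sets are finite. Given $\eta\in(0,1/2]$, set
$$D=\frac{2^{20}d}{\eta^2},\quad\Lambda=\Big\lceil\log_2\frac{4dT(1+k_\mu S)}\eta\Big\rceil,\quad\psi=\frac{1+\Psi(D,(1+\eta)S)}T,\quad\gamma=\frac{16\Lambda^2\psi}\eta.$$
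For $k=0,\dots,\Lambda$, define the scale $\Delta_k=4S2^{-k}$ and the tolerance $\epsilon_k=\Delta_k/\sqrt D$.

**Step 1 (Tolerant forecasts).** At each scale we keep a probability measure $W_{t,k}$ on paths $\vartheta\in(\mathbb R^d)^T$. It starts from a prior $P_k$ built in Appendix A.1. Let $q_{t,k}(\vartheta,x;m)$ be the projection of $m\in[0,1]$ onto the interval
$$\big[\mu(\langle x,\vartheta_t\rangle-\epsilon_k/2),\ \mu(\langle x,\vartheta_t\rangle+\epsilon_k/2)\big].$$
The forecast $\hat m_{t,k}(x)$ is the smallest solution of
$$m=\int q_{t,k}(\vartheta,x;m)\,dW_{t,k}(\vartheta).\tag{2}$$
A solution exists in $(0,1)$ by the intermediate value theorem.

After round $t$, write $\hat m=\hat m_{t,k}(x_t)$ and $q=q_{t,k}(\vartheta,x_t;\hat m)$, and update
$$dW_{t+1,k}=L_{t,k}\,dW_{t,k},\qquad L_{t,k}(\vartheta)=\Big(\frac q{\hat m}\Big)^{r_{t+1}}\Big(\frac{1-q}{1-\hat m}\Big)^{1-r_{t+1}}.\tag{3}$$
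By (2), the total mass remains one. A path whose interval contains the forecast keeps its weight. This rule is a one-dimensional variant of the wealth-preserving market of Appel and Kosoy (2025).

**Step 2 (Decision).** Measure the disagreement of $\theta$ with the forecasts by
$$e_{t,k}(x,\theta)=\operatorname{dist}\Big(\phi(\hat m_{t,k}(x)),\big[F(\langle x,\theta\rangle-\epsilon_k),F(\langle x,\theta\rangle+\epsilon_k)\big]\Big),$$
$$\mathcal D_t(x,\theta)=\sum_{k=0}^\Lambda\frac{T}{D\,n(\Delta_k)}\,e_{t,k}(x,\theta)^2.$$
Following the estimation-to-decisions principle of Foster et al. (2021), choose a distribution $p_t$ on $\mathcal X_t$ that solves
$$\min_p\max_{\theta\in\Theta}\ \mathbb E_{x\sim p}\Big[\max_{x'\in\mathcal X_t}\mu(\langle x',\theta\rangle)-\mu(\langle x,\theta\rangle)-\gamma\mathcal D_t(x,\theta)\Big].\tag{P}$$

> **Algorithm 1: TOL-GLM**
>
> **Input.** $\mu$, $S$, $T$, $\eta$ and the budget.
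>
> **Initialization.** Set $W_{1,k}=P_k$ for $k=0,\dots,\Lambda$.
>
> **For** $t=1,\dots,T$:
> 1. Compute the forecasts (2) on $\mathcal X_t$.
> 2. Solve (P) and play $x_t\sim p_t$.
> 3. Observe $r_{t+1}$ and apply (3) at every scale.

### 4.2 The logistic bandit

**Theorem 1.** *Let $\mu$ be logistic, $S\ge2$ and $d\ge2^{12}S^2\log T$. Under drift,*
$$\mathfrak R_T=\tilde\Theta\Big(\min\big\{T,\ d^{2/3}B_T^{1/3}T^{2/3}+R_\mu^{1/4}d\sqrt{B_TT}\big\}\Big).$$
*Under abrupt changes,*
$$\mathfrak R_T=\tilde\Theta\Big(\min\big\{T,\ R_\mu^{1/4}d\sqrt{\Gamma_TT}\big\}\Big).$$
*TOL-GLM with $\eta=1/S$ attains both upper bounds, in every dimension.*

Up to logarithmic factors, the normalized drift rate $\nu=d^2B_T/T$ separates three regimes.

- If $\nu\le R_\mu^{-3/2}$, the regret per round is $\nu^{1/3}$, as in linear bandits.
- If $R_\mu^{-3/2}\le\nu\le R_\mu^{-1/2}$, it is $R_\mu^{1/4}\nu^{1/2}$.
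- If $\nu\ge R_\mu^{-1/2}$, the regret is linear in $T$.

The sharp dependence on $d$ in the lower bound uses arm sets that react to the history. By Proposition 1, the factor $R_\mu^{1/4}$ does not need them.

### 4.3 General links

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\eta\in(0,1/2]$.*

*(i) In every dimension, TOL-GLM satisfies*
$$\mathbb ER_T\lesssim\Lambda^4\Big(1+\Psi\big(2^{20}d/\eta^2,(1+\eta)S\big)\Big).$$

*(ii) Suppose $d\ge2^{12}\eta^{-2}\log T$ and let $D=d/(108\log T)$. Every $(1-\eta)S$-reachable pair with $c\le S/2$ satisfies $\mathfrak R_T\gtrsim\eta^2\rho_D(a,c)$.*

Taking $\eta=1/2$ gives, for every link and every $d\ge2^{14}\log T$,
$$\Psi\Big(\frac d{108\log T},\frac S2\Big)\ \lesssim\ \mathfrak R_T\ \lesssim\ \Lambda^4\Big(1+\Psi\Big(2^{22}d,\frac{3S}2\Big)\Big).$$
Rescaling the arguments of $\Psi$ can matter for some links, so we do not claim that the two sides always agree up to logarithms. For a suitable $\eta$, the bounds of Theorem 2 do agree in Theorem 1 and in the following two cases.

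**Corollary 1.** *(a) Worst link. Under drift, every link with $c_\mu>0$ satisfies*
$$\mathfrak R_T=\tilde O\big(1+k_\mu^{1/3}R_\mu^{2/3}d^{2/3}B_T^{1/3}T^{2/3}\big).$$
*For any $0<c_\mu\le k_\mu\le1/(4S)$, the link $\mu(z)=\frac12+\max(c_\mu z,k_\mu z)$ attains the second term up to logarithms, provided $d\ge2^{14}\log T$ and $T\ge d^2B_T/(c_\mu^2S^3)$.*

*(b) Probit link. Let $\mu$ be the standard normal distribution function, $S\ge2$, $d\ge2^{12}S^4\log T$ and $T\ge R_\mu d^2\Gamma_T$. Under abrupt changes,*
$$\mathfrak R_T=\tilde\Theta\big(R_\mu^{1/7}d\sqrt{\Gamma_TT}\big).$$

Part (a) removes the orthogonality assumption of Faury et al. (2021) and replaces their factor $R_\mu$ by the optimal $R_\mu^{2/3}$.

## 5. Proof sketch

**Tracking at each scale.** Following a path to accuracy $\epsilon$ along the played arms costs about $\sqrt dB_T/\epsilon$ nats, a factor $\sqrt d$ less than following it in Euclidean norm. The projection in Step 1 ensures that movements below the tolerance cost nothing more.

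**Lemma 1 (Tracking).** $\ \mathbb E\sum_{t}\mathcal D_t(x_t,\theta_\star^t)\lesssim\eta\Lambda^2T$.

**Trading regret for information.** The second ingredient concerns a single round.

**Lemma 2 (Decision).** *Whatever the arm set and the forecasts, the value of (P) is at most $2\Lambda^2\psi$.*

By duality, it suffices to analyze Thompson sampling under an arbitrary prior. This leads to the matrix $M_{ij}=\langle x_i,\theta_j\rangle$, where $x_i$ is optimal for $\theta_i$. Its low rank forces its rows to fluctuate. The next lemma is a truncated form of the trace argument used by Alon (2009) and by Russo and Van Roy (2016).

**Lemma 3 (Rank).** *Let $A$ be a square matrix with unit diagonal and rank at most $r$. For i.i.d. indices $i,j$ with any law, $\mathbb E\min(1,A_{ij}^2)\ge1/(16r)$.*

These fluctuations are useless if they occur where the link is very flat. The norm constraints limit how deep they can lie.

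**Lemma 4 (Half-way).** *Let $\|x_i\|_2\le1$ and $\|\theta_i\|_2\le S$ for every index $i$. For i.i.d. indices $i,j$,*
$$\mathbb E\langle x_i,\theta_j\rangle\ge\tfrac12\big(\mathbb E\langle x_i,\theta_i\rangle-S\big).$$

This explains the exponent $1/4$. If the optimal level is $0$, sampled arms have average level at least $-S/2$. The logistic slope there is about $R_\mu^{-1/2}$, and the regret involves its inverse square root.

**Putting everything together.** Take $\theta=\theta_\star^t$ in (P) and sum over rounds. Lemmas 1 and 2 give
$$\mathbb ER_T\le1+2\Lambda^2\psi T+\gamma\,\mathbb E\sum_t\mathcal D_t(x_t,\theta_\star^t)\lesssim\Lambda^4\psi T.$$
This is Theorem 2(i).

**The lower bound.** The environment maintains a posterior over the direction of a hypothetical change. It offers only arms that are nearly orthogonal to most of this posterior. It also shifts them so that their predictive means are the same with or without a change, which makes detection impossible. Concentration of measure shows that a good arm nevertheless stays on offer until the agent has gathered of order $d$ nats.

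## Conclusion and future work

Under non-stationarity, an agent must keep watch over the flat regions of the link, and the cost of doing so grows with the horizon. For logistic bandits it is $R_\mu^{1/4}d\sqrt{B_TT}$, up to logarithmic factors.

We do not know whether this rate is attainable in polynomial time, or what can be achieved without knowing the budget. Our lower bounds also leave open very small dimensions, budgets $B_T\ll S$, and the exact dependence on $d$ for fixed arm sets.

## Organization of the appendix

- Appendix A proves Lemma 1.
- Appendix B proves Lemma 2, which completes Theorem 2(i).
- Appendix C proves Proposition 1 and Theorem 2(ii).
- Appendix D derives Theorem 1 and Corollary 1.
- Appendix E proves Lemmas 3 and 4.

## A. Tracking bounds

### A.1 A prior on paths

**Lemma 5.** *For each $k$ there is a probability measure $P_k$ on $(\mathbb R^d)^T$ with the following property. For every parameter sequence within the budget and all $x_1,\dots,x_T$ in the unit ball, the set*
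$$V=\big\{\vartheta:|\langle x_t,\vartheta_t-\theta_\star^t\rangle|\le\epsilon_k/2\text{ for all }t\big\}$$
*satisfies $\log(1/P_k(V))\lesssim\Lambda\sqrt{dD}\,n(\Delta_k)$.*

*Proof.* Let $\delta=\epsilon_k/6$. Let $\mathcal N$ be a $\delta$-net of $\Theta$ with $\log|\mathcal N|\le d\log(1+2S/\delta)\lesssim d\Lambda$.

For abrupt changes, take $P_k$ uniform on the $\mathcal N$-valued paths with at most $\Gamma_T$ changes. There are at most $T^{\Gamma_T}|\mathcal N|^{\Gamma_T+1}$ such paths, and one of them lies in $V$.

For drift, let $m=\lfloor B_T/\delta\rfloor\le6\sqrt D\,n(\Delta_k)$, $p=\lceil\sqrt d\rceil$ and $\sigma^2=\delta^2/(2p\log(4T))$. Draw the following independently.

- A sequence $J_1\le\dots\le J_T$ in $\{0,\dots,m\}$, uniformly. There are at most $(T+1)^m$ such sequences.
- For each $j\in\{0,\dots,m\}$ divisible by $p$, a point $Y_j$ uniform on $\mathcal N$.
- For every other $j\le m$, an increment $\xi_j\sim N(0,\sigma^2I_d)$, with $Y_j=Y_{j-1}+\xi_j$.

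Let $P_k$ be the law of $\vartheta_t=Y_{J_t}$.

Place points $y_0,\dots,y_m$ at arc-length spacing $\delta$ along the polygonal line through $\theta_\star^1,\dots,\theta_\star^T$, staying at the endpoint once it is reached. Then $\|y_j-y_{j-1}\|_2\le\delta$, and there are $j_1\le\dots\le j_T$ with $\|\theta_\star^t-y_{j_t}\|_2\le\delta$.

Condition on $J_t=j_t$ for all $t$, and on $Y_j$ being a nearest net point to $y_j$ whenever $p$ divides $j$. Put $v_j=y_j-y_{j-1}$ and $\zeta_j=\xi_j-v_j$ for the other indices. Then $\vartheta_t-\theta_\star^t$ is a vector of norm at most $2\delta$ plus a sum $s_t(\zeta)$ of fewer than $p$ of the $\zeta_j$. Hence $\vartheta\in V$ as soon as $\zeta$ belongs to the symmetric set
$$E=\{\zeta:|\langle x_t,s_t(\zeta)\rangle|\le\delta\text{ for all }t\}.$$
A union bound gives $\mathbb P(\xi\in E)\ge1-2Te^{-\delta^2/(2p\sigma^2)}=1/2$. By symmetry of $E$,
$$\mathbb P(\xi-v\in E)=e^{-\|v\|^2/(2\sigma^2)}\,\mathbb E\Big[\mathbf 1_E(\xi)\cosh\frac{\langle v,\xi\rangle}{\sigma^2}\Big]\ge\tfrac12e^{-mp\log(4T)}.$$
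Altogether,
$$\log\frac1{P_k(V)}\le m\log(T+1)+\Big(1+\frac mp\Big)\log|\mathcal N|+mp\log(4T)+\log2\lesssim\Lambda\big(d+m\sqrt d\big).$$
The claim follows because $d\le D$ and $n(\Delta_k)\ge1$. ∎

### A.2 Proof of Lemma 1

Fix $k$. Write $e_t=e_{t,k}(x_t,\theta_\star^t)$, $L_t=L_{t,k}$, $z_t=\langle x_t,\theta_\star^t\rangle$ and $m_t=\mu(z_t)$. Fix a path $\vartheta$ and a round with $|\langle x_t,\vartheta_t\rangle-z_t|\le\epsilon_k/2$. Let $\hat m$ and $q$ be as in (3).

The interval defining $q$ contains $m_t$, so $(m_t-q)(\hat m-q)\le0$. It is contained in $[\mu(z_t-\epsilon_k),\mu(z_t+\epsilon_k)]$, so $|\phi(q)-\phi(\hat m)|\ge e_t$. Given the past and $x_t$, the expectation of $L_t^{-1/2}$ is
$$m_t\sqrt{\hat m/q}+(1-m_t)\sqrt{(1-\hat m)/(1-q)}.$$
This is affine in $m_t$, and its slope has the sign of $\hat m-q$. It is therefore at most its value at $m_t=q$, namely
$$\sqrt{q\hat m}+\sqrt{(1-q)(1-\hat m)}=\cos\big(\phi(q)-\phi(\hat m)\big)\le e^{-e_t^2/2}.$$

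Let $V$ be the set of Lemma 5 for the played arms. Its indicator is a product over rounds of indicators that are known before each reward. Iterating the last bound shows that
$$Z(\vartheta)=\mathbf 1_V(\vartheta)\prod_tL_t(\vartheta)^{-1/2}e^{e_t^2/2}$$
has expectation at most one for every $\vartheta$.

Since $\int\prod_tL_t\,dP_k=1$, Hölder's inequality gives
$$P_k(V)\le\Big(\int_V\prod_tL_t^{-1/2}dP_k\Big)^{2/3}=\Big(e^{-\frac12\sum_te_t^2}\int Z\,dP_k\Big)^{2/3}.$$
Thus $\sum_te_t^2\le3\log(1/P_k(V))+2\log\int Z\,dP_k$. By Jensen's inequality, the last term has non-positive expectation. Lemma 5 yields $\mathbb E\sum_te_t^2\lesssim\Lambda\sqrt{dD}\,n(\Delta_k)$. Multiply by $T/(Dn(\Delta_k))$, sum over $k$, and use $\sqrt{d/D}\le\eta$. ∎

## B. The decision step

### B.1 Separation between levels

For $z\le z'$, define
$$\mathcal H(z,z')=\mathcal H(z',z)=\sum_{k=0}^\Lambda\frac T{D\,n(\Delta_k)}\big(F(z'-\epsilon_k)-F(z+\epsilon_k)\big)_+^2.$$
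This quantity is non-decreasing when the interval $[z,z']$ is enlarged. The triangle inequality gives
$$\mathcal H(\langle x,\theta\rangle,\langle x,\theta'\rangle)\le2\mathcal D_t(x,\theta)+2\mathcal D_t(x,\theta').\tag{4}$$

**Lemma 6.** *Let $-S\le y<y'\le b<b'\le S$ and $\Delta\in[\Delta_\Lambda,4S]$. Suppose that*
$$g:=\mu(b')-\mu(b)>\psi,\qquad y\ge\frac{b'-(1+\eta)S}2,\qquad b'-y\le\Delta,\qquad\xi:=\frac{\sqrt D\,(y'-y)}\Delta\ge12.$$
*Then $\mathcal H(y,y')\ge(\xi/4)^2(g/\psi)^2$.*

*Proof.* Choose $k$ with $\Delta\le\Delta_k\le2\Delta$. For $a\in[y+\epsilon_k,y']$ we have $(b'-a)/\sqrt D\le\epsilon_k$ and
$$|a|+b'-a=\max(b',b'-2a)\le(1+\eta)S.$$
Hence $(a,b')$ is $(1+\eta)S$-reachable and $\rho_D(a,b')\le T\psi$. Since $\mu(b')-\mu(a)\ge g>\psi$, the minimum in (1) is attained by its second term. Using $n(b'-a)\ge n(\Delta_k)$, we obtain
$$F(a)-F(a-\epsilon_k)\ge\frac g\psi\sqrt{\frac{D\,n(\Delta_k)}T}.$$
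The interval $[y+\epsilon_k,y'-\epsilon_k]$ contains at least $\xi/2-3\ge\xi/4$ non-overlapping intervals $[a-\epsilon_k,a]$ of this kind. Add their increments and keep only the $k$-th term of $\mathcal H$. ∎

We also use a dyadic decomposition. For $z,z'\in[-S,S]$, consider the lengths $\ell=2^{-m}(z'-z)$, $m\ge1$, that satisfy $\ell\ge\Delta_\Lambda$. There are at most $\Lambda$ of them, and each is at most $S$. Let $g(z,z')$ be the largest value of $\mu(z+2\ell)-\mu(z+\ell)$ over these lengths. Set $g(z,z')=0$ if there is no such length, in particular if $z'\le z$.

For $z<z'$, the intervals $[z+\ell,z+2\ell]$ cover $[z,z']$ except for a piece of length at most $2\Delta_\Lambda$. Since $k_\mu\Delta_\Lambda\le1/T$, all $z,z'$ satisfy
$$\mu(z')-\mu(z)\le2/T+\Lambda\,g(z,z').\tag{5}$$

### B.2 Proof of Lemma 2

Because $\mathcal X_t$ is finite, the minimax theorem applies to (P). It suffices to find a good $p$ for each finitely supported prior $\pi$ on $\Theta$.

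Index the support as $(\theta_i)$, and let $x_i\in\mathcal X_t$ maximize $\langle x,\theta_i\rangle$. Let $i,j,j'$ be independent with law $\pi$, and take $p$ to be the law of $x_i$. Put $M_{ij}=\langle x_i,\theta_j\rangle$ and $c_i=M_{ii}$. Let $a_i\in[-S,S]$ be a median of $M_{ij}$ given $i$, and set
$$\mathcal I=\mathbb E\,\mathcal H(a_i,M_{ij}).$$
Given $(i,j)$, the level $a_i$ lies between $M_{ij}$ and $M_{ij'}$ with probability at least $1/2$. Therefore, by (4),
$$\mathcal I\le2\,\mathbb E\,\mathcal H(M_{ij},M_{ij'})\le8\,\mathbb E\,\mathcal D_t(x_i,\theta_j).\tag{6}$$
Since $c_i$ and $c_j$ have the same law, the expected regret of $p$ equals
$$\mathbb E[\mu(a_i)-\mu(M_{ij})]+\mathbb E[\mu(c_i)-\mu(a_i)].\tag{7}$$

**First term.** Suppose $g(z,z')>\psi$, with maximizing length $\ell$. Apply Lemma 6 with
$$b=y'=z+\ell,\qquad b'=z+2\ell,\qquad y=b-\eta\ell/2,\qquad\Delta=2\ell.$$
Its hypotheses hold because $(b'-S)/2\le b$, $\ell\le S$ and $\xi=256\sqrt d$. We get $\mathcal H(z,z')\ge g(z,z')/\psi$. So $g\le\psi(1+\mathcal H)$ in all cases, and (5) gives
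$$\mathbb E[\mu(a_i)-\mu(M_{ij})]\le2/T+\Lambda\psi(1+\mathcal I).\tag{8}$$

**Second term.** Let $g_i=g(a_i,c_i)$. When $g_i>0$, let $\ell_i$ be a maximizing length, and put $b_i=a_i+\ell_i$ and $b_i'=a_i+2\ell_i\le c_i$. Call such an index *shallow* if
$$a_i\ge\frac{b_i'-S}2-\frac{\eta S}4,$$
and *deep* otherwise.

Fix $s\ge\psi$. Let $I$ be the set of indices of one of the two types with $g_i>s$, and assume $\pi(I)>0$. Write $\mathbb E_I$ for expectation given $i,j\in I$. Under this conditioning, $i$ and $j$ remain i.i.d. We claim that
$$\mathbb E_I\,\mathcal H(a_i,M_{ij})\ge\eta(s/\psi)^2.\tag{9}$$

*Shallow indices.* On $I\times I$, the matrix $A_{ij}=(M_{ij}-a_i)/(c_i-a_i)$ has unit diagonal and rank at most $d+1$. With $u=\min(1,|A_{ij}|)$, Lemma 3 gives $\mathbb E_Iu^2\ge1/(32d)$.

Let $[y,y']$ be the interval of length $\eta u\ell_i/4$ that starts at $a_i$ and extends toward $M_{ij}$. It lies between these two levels. Moreover,
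$$y'\le b_i,\qquad b_i'-y\le3\ell_i,\qquad y\ge a_i-\frac{\eta S}4\ge\frac{b_i'-(1+\eta)S}2.$$
Take $\Delta=3\ell_i$, so that $\xi=2^{10}\sqrt d\,u/12$. Lemma 6 gives
$$\mathcal H(a_i,M_{ij})\ge(\xi/4)^2\,\mathbf 1\{\xi\ge12\}\,(s/\psi)^2.$$
Since $\mathbb E_I\xi^2\ge227$, we have $\mathbb E_I[\xi^2\mathbf 1\{\xi\ge12\}]\ge227-144\ge16$. This proves (9).

*Deep indices.* Let $X=M_{ij}-(c_i-S)/2+\eta S/8$. Lemma 4 gives $\mathbb E_IX\ge\eta S/8$, while $X\le3S$. Hence $X\ge0$ with conditional probability at least $\eta/24$.

Put $y=(b_i'-S)/2-\eta S/4$ and $y'=y+\eta S/8$. On the event $X\ge0$ we have $[y,y']\subset[a_i,M_{ij}]$. Also $y'\le(b_i'-S)/2\le b_i$. Lemma 6 applies with $\Delta=2S$ and $\xi=64\sqrt d$. It gives $\mathcal H(a_i,M_{ij})\ge256(s/\psi)^2$ on that event, which proves (9).

**Conclusion.** By (9), $\mathcal I\ge\pi(I)^2\eta(s/\psi)^2$ for each type. Therefore
$$\pi(g_i>s)\le\frac{2\psi}s\sqrt{\mathcal I/\eta}\qquad\text{for all }s\ge\psi.$$
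We integrate over $s$, using $g_i\le1$ and $\psi\ge1/T$:
$$\mathbb Eg_i\le\psi+2\psi\log T\sqrt{\mathcal I/\eta}\le\psi+\Lambda\psi(1+\mathcal I/\eta).$$
Combining this with (5), (8) and $\Lambda\ge7$, the regret (7) is at most
$$\frac4T+2\Lambda\psi+\Lambda\psi\mathcal I+\Lambda^2\psi\Big(1+\frac{\mathcal I}\eta\Big)\le2\Lambda^2\psi\Big(1+\frac{\mathcal I}\eta\Big).$$
By (6), this is at most $2\Lambda^2\psi+\gamma\,\mathbb E\,\mathcal D_t(x_i,\theta_j)$. ∎

## C. Lower bounds

Rewards are Bernoulli throughout. In both proofs the parameter sequence is drawn before the game. A bound on the average regret then holds for some deterministic sequence.

### C.1 Proof of Proposition 1

We have $K^2e^{-(d-1)/(2S^2)}<1$. By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\dots,v_K\in\mathbb R^{d-1}$ with $|\langle v_i,v_j\rangle|\le1/S$ for $i\ne j$. For $1\le j\le K$, set
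$$\theta^0=\tfrac S{\sqrt2}(1,0),\qquad\theta^j=\tfrac S{\sqrt2}(1,v_j),\qquad x^0=\big(-\tfrac{\sqrt2}S,0\big),\qquad x^j=\tfrac1{\sqrt2}(-1,v_j).$$
The arm $x^0$ always has level $-1$. Call the other arms *risky*. They have level $-S/2$ under $\theta^0$. Under $\theta^j$, the arm $x^j$ has level $0$, and the other risky arms have levels within $1/2$ of $-S/2$.

Every suboptimal play therefore costs at least $1/5$. For $i\notin\{0,j\}$, the means of $x^i$ under $\theta^0$ and $\theta^j$ differ by at most $e^{(1-S)/2}\le2/K$.

Let $q=\lfloor\sqrt{T/(mK)}\rfloor$. Form $m$ episodes, each made of $q$ blocks of $qK$ rounds. The parameter is frozen after the last episode. Independently for each episode, with probability $1/2$ the parameter is $\theta^0$ throughout. Otherwise, draw a block $\iota$ and an index $j\ge1$ uniformly, and use $\theta^0$ before block $\iota$ and $\theta^j$ from that block onward. This respects both budgets in the statement.

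Consider one episode and condition on the earlier ones. Let $Y$ be the expected number of risky plays when the parameter stays at $\theta^0$. This run has expected regret at least $Y/5$.

Couple it with the run under $(\iota,j)$. The two agree through block $\iota$ unless, during that block, $x^j$ is played or another risky arm returns different rewards. On average over $(\iota,j)$, this has probability at most $Y/(qK)+2Y/(qK)$. Otherwise the second run loses at least $qK/5$.

The average regret of the episode is thus at least
$$\tfrac1{10}\big(Y+(qK-3Y)_+\big)\ge qK/30.$$
Summing over episodes gives at least $\sqrt{mKT}/60$. Finally, $K\ge R_\mu^{1/2}$. ∎

### C.2 Proof of Theorem 2(ii)

Let $G=\mu(c)-\mu(a)$, which we may assume positive, and let $h=F(a)-F(a-\Delta/\sqrt D)$. Choose $b\in[a,c]$ with $\mu(b)=\mu(a)+G/2$. Set
$$p=d-2,\qquad\mathcal V=\{\pm p^{-1/2}\}^p,\qquad\delta=\frac1{4T^2},\qquad\tau=\sqrt{\frac{2\log(4/\delta)}p},\qquad\chi=\frac{\eta^2p}{2^{10}}.$$
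The hypotheses give $\tau^2\le12\log T/d=1/(9D)$, $\tau\le\eta/8$ and $\chi\ge5$.

**Geometry.** Let $A=\Delta/(1-\eta/2)$, $A'=(1+\tau)A$ and $a_0=a-\tau A$. Then
$$[a_0-\tau A,a_0+\tau A]\subset[a-\Delta/\sqrt D,a].\tag{10}$$
Reachability gives
$$|a_0|+A'\le\frac{1+\eta/4}{1-\eta/2}(|a|+\Delta)\le(1-\eta/4)S.$$
Also $2\Delta\le|a|+\Delta+c\le(3/2-\eta)S$, which implies $A'\le3S/4$.

Put $\beta=A'/\sqrt{1-|a_0|/S}$. Then $\beta^2\le SA'$ and $\beta\le3\Delta/\sqrt\eta$. Put $\alpha=\sqrt{S^2-\beta^2}$, so that
$$\alpha^2\ge S(S-A')\ge\max(S|a_0|,S^2/4).$$
For $u,v\in\mathcal V$ and $|o|\le\tau A$, define in $\mathbb R\times\mathbb R^p\times\mathbb R$
$$\theta^\circ=(\alpha,0,\beta),\qquad\theta^v=(\alpha,\beta v,0),\qquad x^\circ=\Big(\frac b\alpha,0,0\Big),\qquad x(u,o)=\Big(\frac{a_0}\alpha,\frac A\beta u,\frac o\beta\Big).$$
The parameters have norm $S$. We have $\|x(u,o)\|_2^2\le|a_0|/S+A'^2/\beta^2=1$. Since $a_0\le b\le S/2$, we also have $\|x^\circ\|_2\le1$.

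The *safe* arm $x^\circ$ always has level $b$. The *risky* arm $x(u,o)$ has level $a_0+o\le a$ under $\theta^\circ$, and level $a_0+A\langle u,v\rangle$ under $\theta^v$. Call it *good for $v$* if $\langle u,v\rangle\ge1-\eta/4$. Its level under $\theta^v$ is then at least $c$.

**Parameter sequence.** Let $m_0=\lfloor B_T/(3\beta)\rfloor$ under drift, and $m_0=\lfloor\Gamma_T/2\rfloor$ under abrupt changes. In both cases $m_0\ge\max(1,\sqrt\eta\,n(\Delta)/18)$. Let $N_0=\chi/h^2\in[1,\infty]$. Define the positive integers
$$m=\min\Big(m_0,\Big\lfloor\frac T{16}\Big\rfloor\Big),\quad N=\Big\lfloor\min\Big(N_0,\frac T{16m}\Big)\Big\rfloor,\quad q=\Big\lfloor\sqrt{\frac T{16mN}}\Big\rfloor,\quad H=8qN.$$
Then $2qmH\le T$ and $mN\ge\frac12\min(m_0N_0,T/16)$. Hence
$$qmN\ge\tfrac18\sqrt{TmN}\gtrsim\min\big(T,\sqrt{Tm_0N_0}\big).\tag{11}$$

Form $2qm$ blocks of length $H$, and declare a uniformly random set of $m$ of them *live*. Each live block uses $\theta^v$, with its own independent uniform $v\in\mathcal V$. All other rounds use $\theta^\circ$. The sequence has at most $2m$ changes and variation at most $2\sqrt2\beta m$, so it respects the budget.

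**Arm sets.** Let $\tilde\mu(u,v)=\mu(a_0+A\operatorname{clip}\langle u,v\rangle)$, where clip is the projection onto $[-\tau,\tau]$. For a distribution $\pi$ on $\mathcal V$, define
$$Q(\pi)=\big\{u\in\mathcal V:\pi\{v:|\langle u,v\rangle|>\tau\}\le\delta\big\}.$$
For fixed $v$ and uniform $u$, Hoeffding's inequality gives $\mathbb P(|\langle u,v\rangle|>\tau)\le\delta/2$. By Markov's inequality, $Q(\pi)$ contains at least half of $\mathcal V$. By continuity of $\mu$, we can choose $o_\pi(u)\in[-\tau A,\tau A]$ such that
$$\mu(a_0+o_\pi(u))=\sum_v\pi(v)\tilde\mu(u,v).\tag{12}$$

At the start of every block, live or not, the environment resets $\pi$ to the uniform distribution. Until $N$ risky arms have been played in the block, it offers $x^\circ$ and all arms $x(u,o_\pi(u))$ with $u\in Q(\pi)$. After each risky play it updates $\pi$ by Bayes' rule, treating the reward as Bernoulli with mean $\tilde\mu(u,v)$. After $N$ risky plays, and after the last block, it offers only $x^\circ$. This rule depends only on the observed history.

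**An ideal experiment.** Suppose first that risky rewards in live blocks have mean $\tilde\mu(u,v)$. Within a live block, $\pi$ is then the true posterior of $v$. By (12), each reward has the same conditional law whether or not the block is live. So the history is independent of the set of live blocks.

Condition on that set, and consider a round of a live block. By (10), all means $\tilde\mu(u,v)$ lie in an interval $[\mu_-,\mu_+]$ with $\phi(\mu_+)-\phi(\mu_-)\le h$. Let $\bar\mu$ be its midpoint. Bounding the Kullback–Leibler divergence by the chi-square divergence, each risky reward carries information about $v$ at most
$$\frac{(\mu_+-\mu_-)^2}{4\bar\mu(1-\bar\mu)}=\big((\mu_+-\mu_-)\phi'(\bar\mu)\big)^2\le h^2.$$
The last step uses convexity of $\phi'$. By the chain rule, the mutual information between $v$ and the history is at most $Nh^2\le\chi$.

Let $E$ be the event that no $u\in Q(\pi)$ satisfies $\langle u,v\rangle\ge1-\eta/4$. Equivalently, $v$ is at Hamming distance more than $\eta p/8$ from $Q(\pi)$. We use concentration on the cube (Talagrand, 1995): if a set contains at least half of the $p$-dimensional cube, at most a fraction $2e^{-s^2/p}$ of the points lie at distance $s$ or more from it.

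If $v$ were independent of the history, $E$ would thus have probability at most $2e^{-16\chi}$. The data-processing inequality gives
$$\mathbb P(E)\le\frac{\chi+\log2}{16\chi-\log2}\le\frac18.$$

Call a round *costly* in either of two cases:

- a risky arm is played in a block that is not live;
- the safe arm is played in a live block while a good arm is offered.

Fix a block, and let $\omega$ be the probability that it contains $N$ risky plays. This probability is the same whether or not the block is live.

With probability at least $1/2$ the block is not live, and it then has at least $\omega N$ costly rounds in expectation. With probability $1/(2q)$ it is live. Each of its rounds then offers a good arm with probability at least $7/8-\omega$, and at most $N\le H/8$ of its rounds are risky. The expected number of costly rounds in the block is therefore at least
$$\frac{\omega N}2+\frac H{2q}\Big(\frac34-\omega\Big)_+\ge\frac{3N}8.$$
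Over all blocks it is at least $\frac34qmN$.

**The real experiment.** Couple the two experiments so that they agree until a risky arm with $|\langle u,v\rangle|>\tau$ is played in a live block. In the ideal experiment this has probability at most $\delta$ per round, by definition of $Q(\pi)$. The expected numbers of costly rounds thus differ by at most $T^2\delta=1/4$.

The real experiment therefore has at least $qmN/2$ costly rounds in expectation, and each has regret at least $G/2$. By (11) and $m_0N_0\gtrsim\eta^{5/2}Dn(\Delta)/h^2$,
$$\mathfrak R_T\ge\tfrac14GqmN\gtrsim\eta^2\rho_D(a,c).\qquad∎$$

## D. Evaluating the bounds

In this section, $D$ denotes whichever of the two values in Theorem 2 is relevant. Both satisfy $\sqrt D\ge6/\eta$. For the choices of $\eta$ below, both equal $d$ up to factors hidden by $\tilde\Theta$.

### D.1 Proof of Theorem 1

Take $\eta=1/S$. For the logistic link, $F'(z)=\frac12\sqrt{\dot\mu(z)}\asymp e^{-|z|/2}$. Since $\Delta/\sqrt D\le1$, with $G=\mu(c)-\mu(a)$,
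$$\rho_D(a,c)\asymp G\min\Big\{T,\ \frac{D\sqrt{Tn(\Delta)}}\Delta e^{|a|/2}\Big\}.$$

*Upper bound.* If $\Delta\le1$, then $G\asymp\Delta e^{-|a|}$, so $\rho_D\lesssim\min\{T\Delta,D\sqrt{Tn(\Delta)}\}$. Under abrupt changes this is at most $D\sqrt{\Gamma_TT}$. Under drift, the inequality $\min(x,y)\le x^{1/3}y^{2/3}$ bounds it by $D^{2/3}B_T^{1/3}T^{2/3}$.

If $\Delta\ge1$, then $\rho_D\lesssim Ge^{|a|/2}D\sqrt{Tn(1)}$. For $a\ge0$ we have $G\le e^{-a}$, so $Ge^{|a|/2}\le1$. For $a<0$, reachability gives $2|a|+c\le S+1$, so
$$Ge^{|a|/2}\lesssim\min(1,e^c)\,e^{(S-c)/4}\le e^{S/4}\asymp R_\mu^{1/4}.$$
Since $n(1)$ is $B_T$ or $\Gamma_T$, Theorem 2(i) and $R_T\le T$ give both upper bounds.

*Lower bound.* Apply Theorem 2(ii) to the pair $(-(S-1)/2,0)$, for which $G\asymp1$. This gives $\min\{T,R_\mu^{1/4}d\sqrt{Tn(1)}\}$ up to hidden factors. Under drift, apply it also to $(0,\Delta)$ with $\Delta=\min\{1,(D^2B_T/T)^{1/3}\}$. This gives $\min\{T,d^{2/3}B_T^{1/3}T^{2/3}\}$ up to hidden factors. ∎

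### D.2 Proof of Corollary 1

(a) Take $\eta=1/2$. Since $\phi'\ge1$, the denominator in (1) is at least $c_\mu\Delta/\sqrt D$. Hence
$$\rho_D(a,c)\le\min\big\{k_\mu\Delta T,\ R_\mu D\sqrt{TB_T/\Delta}\big\}\le k_\mu^{1/3}R_\mu^{2/3}D^{2/3}B_T^{1/3}T^{2/3}.$$
The link in the statement takes values in $[1/4,3/4]$, where $\phi'\le2$. Choose the pair $(0,\Delta)$ with $\Delta=\frac12\big(D^2B_T/(c_\mu^2T)\big)^{1/3}\le S/2$. Then $\rho_D(0,\Delta)\gtrsim k_\mu\Delta T$, which matches the upper bound.

(b) Take $\eta=S^{-2}$, so that $\Delta/\sqrt D\le1/S$. Here $R_\mu=e^{S^2/2}$. By the Mills ratio bounds, $F'(z)$ equals $e^{-z^2/4}$ up to powers of $S$. Up to such factors,
$$\rho_D(a,c)=G\min\big\{T,\ D\sqrt{\Gamma_TT}\,e^{a^2/4}/\Delta\big\}.$$

If $a\ge0$, then $G/\Delta\le e^{-a^2/2}$ and the contribution is $\tilde O(d\sqrt{\Gamma_TT})$. If $a<0$, put $y=\max(-c,0)$. Then $G/\Delta\le e^{-y^2/2}$ and $2|a|\le S+y+1/S$. So
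$$\frac G\Delta e^{a^2/4}\lesssim\exp\Big(\frac{(S+y)^2}{16}-\frac{y^2}2\Big)\le e^{S^2/14}=R_\mu^{1/7},$$
where the maximum is attained at $y=S/7$.

For the lower bound, take $c=-S/7$ and $a=-4S/7+1/(2S)$. This pair is $(1-\eta)S$-reachable and has $\Delta\ge1/2$, so $G=e^{-c^2/2}$ up to powers of $S$. The condition $T\ge R_\mu d^2\Gamma_T$ ensures that the second term of the minimum is $\tilde O(T)$. Theorem 2(ii) then gives $R_\mu^{1/7}d\sqrt{\Gamma_TT}$ up to hidden factors. ∎

## E. Useful lemmas

**Proof of Lemma 3.** Suppose the expectation is smaller than $1/(16r)$. Sample $4r$ indices independently and form the corresponding $4r\times4r$ matrix. It has unit diagonal and rank at most $r$. For some sample, the sum of $\min(1,A_{ij}^2)$ over its off-diagonal positions is at most $r$.

For each entry of absolute value greater than one, delete one of its two indices. This leaves a principal submatrix $A'$ of size $s\ge3r$, with trace $s$ and $\|A'\|_F^2\le s+r$. But then
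$$s^2=(\operatorname{tr}A')^2\le r\|A'\|_F^2\le r(s+r)\le\tfrac49s^2,$$
a contradiction. ∎

**Proof of Lemma 4.** Let $\bar x=\mathbb Ex_i$. By independence, $\mathbb E\langle x_i,\theta_j\rangle=\mathbb E\langle\bar x,\theta_i\rangle$. Expanding the square gives $\mathbb E\|x_i-2\bar x\|_2^2=\mathbb E\|x_i\|_2^2\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle x_i,\theta_i\rangle-2\,\mathbb E\langle x_i,\theta_j\rangle=\mathbb E\langle x_i-2\bar x,\theta_i\rangle\le S.\qquad∎$$
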